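# Relaxed alternating CQ algorithms for the split equality problem with any number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Wang proved that an anchored relaxed alternating CQ algorithm converges strongly for the two-block split equality problem if the step size is below $1/(1+c)$, where $c$ is the largest squared norm of the operators. We treat consistent problems with any number of blocks in Hilbert spaces, under their assumptions on the constraints and anchor weights. Call an order of block updates reversible if its mirror image is one of its cyclic shifts. For every reversible order we prove strong convergence in a larger range of steps, which depends only on $c$. For the algorithm of Yu and Wang the range grows by a factor of at least $4(\sqrt2-1)$, and for palindromic orders it doubles. For every irreversible order and every constant step, there are a consistent problem and a choice of subgradients with unbounded iterates. This covers the plain cyclic order on three or more blocks. Two remedies are given. Reversing each sweep at random yields mean-square convergence for every order and every step below $2/(1+c)$. Suitably vanishing steps yield strong convergence along any sequence of permutations.

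**MSC:** 47J25; 65K10; 90C25

**Keywords:** Split equality problem; Relaxed alternating method; Subgradient projection; Strong convergence

## 1 Introduction

Let $C$ and $Q$ be closed convex sets in real Hilbert spaces, and let $A$ be a bounded linear operator. Finding $x\in C$ with $Ax\in Q$ is the split feasibility problem of Censor and Elfving [5], for which Byrne's CQ algorithm [4] is the standard method. Moudafi [11] added a second operator and obtained the split equality problem:

$$\text{find } x\in C,\ y\in Q \text{ with } Ax=By. \tag{1.1}$$

His method updates $x$ and $y$ in turn. For level sets of convex functions, he replaced $C$ and $Q$ by half-spaces $C_n\supseteq C$ and $Q_n\supseteq Q$ built from subgradients at the current iterates [10]. These methods converge weakly, and he asked for a strongly convergent one; see also [12]. Yu and Wang [18] answered with an anchored scheme of Halpern type [7]:

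$$\begin{cases}x_{n+1}=\alpha_nu+(1-\alpha_n)\big(x_n-\tau[x_n-P_{C_n}x_n+A^*(Ax_n-By_n)]\big),\\ y_{n+1}=\alpha_nv+(1-\alpha_n)\big(y_n-\tau[y_n-P_{Q_n}y_n-B^*(Ax_{n+1}-By_n)]\big).\end{cases} \tag{1.2}$$

Their main result [18, Theorem 5.2] assumes that (1.1) is consistent, that the subdifferentials are bounded on bounded sets, that

$$\alpha_n\in[0,1],\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty, \tag{1.3}$$

and that $0<\tau<1/(1+c)$, where $c=\max\{\|A\|^2,\|B\|^2\}$. It gives strong convergence to the solution nearest to $(u,v)$. They later designed two-block alternating methods whose steps do not involve the operator norms [19].

We consider the problem with $N\ge2$ blocks:

$$\text{find } x_i\in C_i=\{y\in H_i\mid f_i(y)\le0\},\ 1\le i\le N,\quad\text{with}\quad \sum_{i=1}^NA_ix_i=b. \tag{1.4}$$

From now on, $Ax=\sum_iA_ix_i$ and $c=\max_i\|A_i\|^2$. Parallel methods handle many blocks by working in the product space (see, e.g., [3]). Their constant steps are governed by $\|A\|^2$, which can be as large as $Nc$. For alternating methods, the proofs in [10, 11, 18] use a cancellation between the two updates, and so they leave the following question open.

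**Question 1.1** For which numbers of blocks, update orders and step sizes does a scheme of the form (1.2) converge strongly?

An *order* is a finite word in the letters $1,\dots,N$ that contains every letter. It is *reversible* if its mirror image is one of its cyclic shifts. Examples are $12$, the double sweep $12\cdots N\cdots21$, and $1232$. For $N\ge3$, no permutation is reversible. Algorithm 3.1 below extends (1.2) to any order, with one half-space projection per block and iteration. Under the assumptions of Yu and Wang on the constraints and weights, we prove the following.

1. For every reversible order, the algorithm converges strongly to the solution nearest to the anchor whenever
$$0<\tau<\frac{4}{1+2c+\max\{2,\sqrt{1+2c}\}}.$$
For (1.2) itself it is enough that $\tau<4/(1+2c+\sqrt{1+2c})$, and for palindromes that $\tau<2/(1+c)$ (Theorem 4.1). Each range strictly contains that of [18].
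2. For every irreversible order and every constant step, some consistent problem and some choice of subgradients make the iterates unbounded (Theorem 5.1).
3. If a fair coin decides the direction of each sweep, every order gives mean-square convergence for $\tau<2/(1+c)$ (Theorem 4.1). If the steps vary so that $\alpha_n/\tau_n\to0$ and $\tau_n^3/\alpha_n\to0$, any sequence of permutations gives strong convergence (Theorem 4.2).

Thus the admissible fixed orders are determined exactly. We do not determine the optimal step for each of them; Section 6 gives upper bounds in some cases.

Several ideas come from earlier work. Our Lyapunov function extends the two-block functions of [1, 10, 18]. The self-adjointness of a double Gauss–Seidel sweep is classical, and Li, Sun and Toh [9] use it for composite quadratic programs. For the alternating direction method of multipliers, three-block divergence is due to Chen, He, Ye and Yuan [6], and random and symmetric sweeps were proposed as remedies in [15, 17]. Section 5 borrows from Paszkiewicz [13] (see also [8]) the idea of imitating projections onto many lines by means of nested subspaces and widely separated time scales.

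## 2 Preliminaries

The spaces $H_0,\dots,H_N$ are real Hilbert spaces, $H=H_1\times\cdots\times H_N$, each $A_i:H_i\to H_0$ is bounded and linear, and $b\in H_0$. For a positive self-adjoint operator $T$ we write $\langle x,y\rangle_T=\langle Tx,y\rangle$ and $\|x\|_T^2=\langle Tx,x\rangle$. We assume throughout:

(A1) Each $f_i:H_i\to\mathbb R$ is convex and subdifferentiable, and $\partial f_i$ is bounded on bounded sets.

(A2) The solution set $S$ of (1.4) is nonempty.

Then each $f_i$ is weakly lower semicontinuous, and $S$ is closed and convex.

**Definition 2.1** Let $x\in H$ and choose $\xi_i\in\partial f_i(x_i)$. Put $g_i=f_i(x_i)\xi_i/\|\xi_i\|^2$ if $f_i(x_i)>0$, and $g_i=0$ otherwise. We call $g=(g_1,\dots,g_N)$ a *correction* at $x$, and set
$$\rho(x,g)=\big(\|g\|^2+\|Ax-b\|^2\big)^{1/2}.$$

The point $x_i-g_i$ is the projection of $x_i$ onto the set $\{y\mid f_i(x_i)+\langle\xi_i,y-x_i\rangle\le0\}$, which contains $C_i$.

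**Lemma 2.2** *Let $p\in S$, and write $z=x-p$.*

(1) *Every correction $g$ at $x$ satisfies $\langle g_i,z_i\rangle\ge\|g_i\|^2$. Hence $\rho(x,g)\le(1+\|A\|)\|z\|$.*

(2) *If $x^k\rightharpoonup\bar x$ and $\rho(x^k,g^k)\to0$ for corrections $g^k$ at $x^k$, then $\bar x\in S$.*

(3) *If $p=P_Su$ and $\eta>0$, there is $K_\eta$ such that, for all $x$ and all corrections $g$ at $x$,*
$$\langle u-x,z\rangle\le\eta-\tfrac12\|z\|^2+K_\eta\,\rho(x,g)^2.$$

*Proof* Part (1) is the variational inequality for the projection. In (2) we have $A\bar x=b$ and $f_i(x_i^k)\le\|\xi_i^k\|\|g_i^k\|\to0$, so $f_i(\bar x_i)\le0$.

For (3), note that $\langle u-x,z\rangle=\langle u-p,z\rangle-\|z\|^2$. This settles the case $\|z\|\ge2\|u-p\|$. On the remaining ball it suffices to find $K_\eta$ with $\langle u-p,z\rangle\le\eta+K_\eta\rho^2$. If there is none, we obtain a bounded sequence with $\langle u-p,x^k-p\rangle>\eta+k\rho(x^k,g^k)^2$. Then $\rho(x^k,g^k)\to0$, and a weak cluster point $\bar x\in S$ satisfies $\langle u-p,\bar x-p\rangle\ge\eta$. This contradicts $p=P_Su$. □

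**Lemma 2.3** (cf. [16]) *If $a_n\ge0$, $\gamma_n\in[0,1]$, $\sum_n\gamma_n=\infty$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta$ for all large $n$, then $\limsup_na_n\le\delta$.*

**Lemma 2.4** (Kreiss matrix theorem, [14]) *Let $T$ be a $d\times d$ matrix such that $\zeta I-T$ is invertible and $\|(\zeta I-T)^{-1}\|\le K/(|\zeta|-1)$ for all complex $|\zeta|>1$. Then $\|T^n\|\le e\,dK$ for all $n\ge0$.*

We denote the mirror image of a word $\pi$ by $\bar\pi$. For any splitting $\omega=\pi\pi'$, we have $\bar\omega=\pi'\pi$ exactly when $\pi$ and $\pi'$ are palindromes. This gives the familiar fact that a word is reversible if and only if it is a product of two palindromes, one of which may be empty.

## 3 A multi-block relaxed alternating CQ-algorithm

Fix an order $\omega=\omega_1\cdots\omega_m$, and let $m_i$ be the number of occurrences of the letter $i$.

**Algorithm 3.1** Choose $u,x^0\in H$. Given $x^n$, compute a correction $g^n$ at $x^n$ and set $y=x^n$. For $s=1,\dots,m$, with $i=\omega_s$, replace $y_i$ by

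$$\alpha_nu_i+(1-\alpha_n)\Big(y_i-\tau\Big[\frac{g_i^n}{m_i}+A_i^*(Ay-b)\Big]\Big). \tag{3.1}$$

Then set $x^{n+1}=y$.

For $\omega=12$ and $b=0$ this is exactly (1.2), with $A_1$ and $-A_2$ as the two operators. In the variant with *random reversal*, an independent fair coin is tossed after $g^n$ has been chosen, and it selects $\omega$ or $\bar\omega$ for iteration $n$. The choice of $g^n$ may depend on earlier tosses.

We treat four settings, with $\tau>0$ in each:

(S1) $\omega$ is a palindrome and $\tau<2/(1+c)$.

(S2) $\omega$ is reversible and $\tau<4/(1+2c+\max\{2,\sqrt{1+2c}\})$.

(S3) $N=2$, $\omega=12$ and $\tau<4/(1+2c+\sqrt{1+2c})$.

(S4) $\omega$ is arbitrary, random reversal is used, and $\tau<2/(1+c)$.

Each setting implies $\tau c<2$, that is, $\mu:=1/\tau-c/2>0$.

Let $G=A^*A$, let $E_i$ be the projection of $H$ onto the $i$th block, and let $D=\sum_iE_i/m_i$. For a word $\pi$ of length $l$ and $h\in H$, define

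$$d_0=0,\qquad d_s=d_{s-1}+\tau E_{\pi_s}(h-Gd_{s-1}),\qquad W_\pi h=d_l. \tag{3.2}$$

Put $W=W_\omega$ and $\mathcal E_\pi(h)=\langle h,W_\pi h\rangle-\frac12\|AW_\pi h\|^2$.

**Lemma 3.2** *Suppose that $\tau c<2$.*

(1) *$W_{\pi\pi'}=W_\pi+W_{\pi'}-W_{\pi'}GW_\pi$ and $W_\pi^*=W_{\bar\pi}$.*

(2) *$\mathcal E_\pi\ge0$ for every word $\pi$. The operator $W$ is invertible, and $M=W^{-1}$ satisfies*
$$\langle Md,d\rangle\ge\tfrac12\|Ad\|^2+\mu\|d\|_D^2\qquad(d\in H). \tag{3.3}$$

(3) *If $\pi$ is a palindrome, then $\|AW_\pi h\|^2\le4\beta\,\mathcal E_\pi(h)$, where $\beta=t/(4-2t)$ and $t=\max\{1,\tau c\}$. If $\pi$ is a single letter, one may take $t=\tau c$.*

*Proof* (1) After the word $\pi$, the recursion starts afresh with $h-GW_\pi h$ in place of $h$. This gives the first identity. The second follows from it by induction on the length.

(2) Let $\delta_s=d_s-d_{s-1}$. In step $s$, the function $\langle h,d\rangle-\frac12\|Ad\|^2$ increases by
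$$\tau^{-1}\|\delta_s\|^2-\tfrac12\|A\delta_s\|^2\ge\mu\|\delta_s\|^2.$$
Hence $\mathcal E_\pi(h)\ge\mu\sum_s\|\delta_s\|^2$.

Now take $\pi=\omega$. Every letter occurs, and $E_{\omega_s}h=\delta_s/\tau+E_{\omega_s}Gd_{s-1}$. So $\|h\|^2$ is at most a constant times $\sum_s\|\delta_s\|^2$. Thus $W$ is coercive and therefore invertible. The Cauchy–Schwarz inequality in each block gives $\sum_s\|\delta_s\|^2\ge\|Wh\|_D^2$, which proves (3.3).

(3) Put $Z_i=I-\tau A_iA_i^*$, so that $\|Z_i\|\le1$. By (1),
$$I-AW_\pi A^*=Z_{\pi_l}\cdots Z_{\pi_1}.$$
For a palindrome this product has the form $U^*U$ or $U^*Z_jU$ with $\|U\|\le1$. Hence $AW_\pi A^*\le tI$. For a single letter this is clear with $t=\tau c$. Since $W_\pi$ is self-adjoint and positive semidefinite,
$$\|AW_\pi h\|^2\le t\langle h,W_\pi h\rangle=t\,\mathcal E_\pi(h)+\tfrac t2\|AW_\pi h\|^2.$$
Rearranging gives the claim. □

Let $\widetilde W$ be the sweep operator of one iteration. It equals $W$ under (S1)–(S3), and it is $W$ or $W^*$ with equal probability under (S4). For $p\in S$, a point $x$ and a correction $g$ at $x$, write
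$$z=x-p,\qquad h=-Dg-Gz.$$
An iteration with $\alpha_n=0$ sends $z$ to $z+\widetilde Wh$. The next lemma supplies a norm that decreases under this map.

**Lemma 3.3** *In each of the settings (S1)–(S4), there are a bounded, self-adjoint, coercive operator $\Gamma$, a bounded operator $Y:H\to H_0$ and $\varepsilon>0$ such that*
$$\Gamma\,\mathbb E\widetilde W=I+A^*Y \tag{3.4}$$
*and, for all $p$, $x$ and $g$ as above,*
$$\mathbb E\|z+\widetilde Wh\|_\Gamma^2\le\|z\|_\Gamma^2-\varepsilon\rho(x,g)^2. \tag{3.5}$$

*Proof* We use the inequality $\langle Dg,z\rangle\ge\|g\|_D^2$, which follows from Lemma 2.2(1), and the bound $D\ge I/m$.

*Settings (S1) and (S4).* Under (S1) we have $W^*=W$, so it suffices to treat (S4). Put $M_0=(M+M^*)/2$. Then $\mathbb E\widetilde W=WM_0W^*=W^*M_0W$. Define
$$\Gamma=(\mathbb E\widetilde W)^{-1}=M^*M_0^{-1}M=MM_0^{-1}M^*.$$
Then (3.4) holds with $Y=0$. With $y=M_0^{-1}h$, the two expressions for $\Gamma$ give
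$$\|Wh\|_\Gamma^2=\|W^*h\|_\Gamma^2=\langle h,y\rangle=2\langle h,y\rangle-\langle My,y\rangle.$$
By (3.3),
$$\begin{aligned}\mathbb E\|z+\widetilde Wh\|_\Gamma^2-\|z\|_\Gamma^2&=2\langle h,z+y\rangle-\langle My,y\rangle\\&\le-2\|g\|_D^2+2\|g\|_D\|y\|_D-\mu\|y\|_D^2-2\|Az+\tfrac12Ay\|^2.\end{aligned}$$
The condition $\tau<2/(1+c)$ means $\mu>1/2$. So the first three terms form a negative definite form in $(\|g\|_D,\|y\|_D)$. Since $\|Az\|\le\|Az+\frac12Ay\|+\frac12\|A\|\|y\|$, we obtain (3.5).

*Settings (S2) and (S3).* Write $\omega=\pi\pi'$ with palindromes $\pi,\pi'$, and put $W_1=W_\pi$ and $W_2=W_{\pi'}$. Let $\beta$ be as in Lemma 3.2(3), with $t=\tau c$ under (S3). We claim that
$$2\mu>1+\beta. \tag{3.6}$$
If $t=1$, then $\beta=1/2$, and (3.6) means $\tau<4/(3+2c)$. If $t=\tau c$, then $\beta=c/(4\mu)$, and (3.6) means $8\mu^2-4\mu-c>0$, that is, $\tau<4/(1+2c+\sqrt{1+2c})$. So (3.6) holds in both settings.

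Define
$$\Gamma=(I-GW_1)M+(\tfrac12+\beta)G.$$
Then (3.4) holds with $Y=A\big((\frac12+\beta)W-W_1\big)$. By Lemma 3.2(1),
$$W^*\big[(I-GW_1)M\big]W=W_1-W_1GW_1+(I-W_1G)W_2(I-GW_1).$$
The right side is self-adjoint, and hence so is $\Gamma$.

For any $h\in H$, put $d=Wh$, $d'=W_1h$ and $d''=d-d'=W_2(h-Gd')$. Then
$$\mathcal E:=\mathcal E_\omega(h)=\mathcal E_\pi(h)+\mathcal E_{\pi'}(h-Gd').$$
Lemma 3.2 gives
$$\|Ad'\|^2+\|Ad''\|^2\le4\beta\mathcal E,\qquad\mu\|d\|_D^2\le\mathcal E. \tag{3.7}$$
Since $\Gamma d=h-Gd'+(\frac12+\beta)Gd$, we have
$$\langle\Gamma d,d\rangle=\mathcal E+(1+\beta)\|Ad\|^2-\langle Ad',Ad\rangle\ge\mathcal E-\frac{\|Ad'\|^2}{4(1+\beta)}\ge\frac{\mu\|d\|_D^2}{1+\beta}.$$
Thus $\Gamma$ is coercive.

Now take $h=-Dg-Gz$, and put $r_0=Az$, $r_1=A(z+d')$ and $r_2=A(z+d)$. Then
$$\Gamma d=-Dg-A^*r_1+(\tfrac12+\beta)Gd,\qquad\tfrac12\big(\|r_2\|^2-\|r_0\|^2\big)=-\langle Dg,d\rangle-\mathcal E.$$
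Consequently,
$$\begin{aligned}\|z+d\|_\Gamma^2-\|z\|_\Gamma^2&=\langle\Gamma d,2z+d\rangle\\&=-2\langle Dg,z\rangle-2(1+\beta)\langle Dg,d\rangle-(1+2\beta)\mathcal E-\langle r_0,r_1\rangle-\langle r_1,r_2\rangle.\end{aligned}$$
By polarization and (3.7), the last two terms sum to at most $\beta\mathcal E-\frac14\|r_0+r_1\|^2$. Therefore
$$\|z+d\|_\Gamma^2-\|z\|_\Gamma^2\le-2\|g\|_D^2+2(1+\beta)\|g\|_D\sqrt{\mathcal E/\mu}-(1+\beta)\mathcal E-\tfrac14\|r_0+r_1\|^2.$$
By (3.6), the first three terms form a negative definite form in $(\|g\|_D,\sqrt{\mathcal E})$. Finally, $2Az=(r_0+r_1)-Ad'$ and $\|Ad'\|^2\le4\beta\mathcal E$. This proves (3.5). □

**Theorem 3.4** *Assume (A1), (A2) and one of (S1)–(S3), and let $\alpha_n=0$ for all $n$. Then the iterates of Algorithm 3.1 converge weakly to a point of $S$.*

*Proof* By (3.5), $\|x^n-p\|_\Gamma$ is nonincreasing for every $p\in S$, and $\rho(x^n,g^n)\to0$. All weak cluster points lie in $S$ by Lemma 2.2(2). A Fejér monotone sequence with this property converges weakly [2], and we apply this fact in the equivalent inner product $\langle\cdot,\cdot\rangle_\Gamma$. □

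## 4 Strong convergence

The following is our main result. Setting (S3) alone contains [18, Theorem 5.2].

**Theorem 4.1** *Assume (A1), (A2) and (1.3), and let $\{x^n\}$ be generated by Algorithm 3.1 with any choice of subgradients. Under (S1), (S2) or (S3), $x^n$ converges strongly to $P_Su$. Under (S4), $\mathbb E\|x^n-P_Su\|^2\to0$.*

*Proof* Put $p=P_Su$ and
$$z^n=x^n-p,\qquad h^n=-Dg^n-Gz^n,\qquad\rho_n=\rho(x^n,g^n),\qquad R_n=1+\|z^n\|.$$
The letter $K$ denotes constants that may change from line to line and depend neither on $n$ nor on the coin tosses. We have $\|h^n\|\le K\rho_n$, $\rho_n\le KR_n$ and $\|u-x^n\|\le KR_n$. Let $\mathbb E_n$ denote the average over the $n$th toss; it is trivial under (S1)–(S3).

*Step 1. We expand one iteration in $\alpha=\alpha_n$.* By (3.1), the displacement $y-x^n$ obeys the recursion (3.2) with the substitutions
$$G\ \mapsto\ (1-\alpha)G+\frac\alpha\tau I,\qquad h\ \mapsto\ (1-\alpha)h^n+\frac\alpha\tau(u-x^n). \tag{4.1}$$
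The resulting sweep operator is a polynomial in $\alpha$ whose value at $\alpha=0$ is $\widetilde W$. Hence
$$z^{n+1}=z^n+\widetilde Wh^n+q^n,\qquad q^n=\frac{\alpha_n}\tau\widetilde W(u-x^n)+e^n,$$
where $\|e^n\|\le K\alpha_n(\rho_n+\alpha_nR_n)$. In particular, $\|q^n\|\le K\alpha_nR_n$.

*Step 2. We estimate the effect of the anchor.* By (3.4) and $\|Az^n\|\le\rho_n$,
$$\mathbb E_n\langle z^n,q^n\rangle_\Gamma\le\frac{\alpha_n}\tau\langle u-x^n,z^n\rangle+K\alpha_n\rho_nR_n+K\alpha_n^2R_n^2.$$
Also $|\langle\widetilde Wh^n,q^n\rangle_\Gamma|\le K\alpha_n\rho_nR_n$. We expand $\|z^{n+1}\|_\Gamma^2$, apply (3.5), and absorb the terms $K\alpha_n\rho_nR_n$ by Young's inequality. This gives
$$\mathbb E_n\|z^{n+1}\|_\Gamma^2\le\|z^n\|_\Gamma^2-\frac\varepsilon2\rho_n^2+\frac{2\alpha_n}\tau\langle u-x^n,z^n\rangle+K\alpha_n^2\big(1+\|z^n\|^2\big). \tag{4.2}$$

*Step 3. We pass to the limit.* Fix $\eta>0$ and insert Lemma 2.2(3) into (4.2). Since $\alpha_n\to0$, for all $n$ beyond a deterministic index we have
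$$\mathbb E_n\|z^{n+1}\|_\Gamma^2\le\|z^n\|_\Gamma^2-\frac{\alpha_n}{2\tau}\|z^n\|^2+\frac{3\alpha_n\eta}\tau.$$
The numbers $a_n=\mathbb E\|z^n\|_\Gamma^2$ are finite, because $x^n$ takes finitely many values. They satisfy
$$a_{n+1}\le(1-\gamma_n)a_n+6\|\Gamma\|\eta\,\gamma_n,\qquad\gamma_n=\frac{\alpha_n}{2\tau\|\Gamma\|}.$$
Lemma 2.3 gives $\limsup_na_n\le6\|\Gamma\|\eta$. As $\eta$ is arbitrary and $\Gamma$ is coercive, the theorem follows. □

With vanishing steps, the order may change arbitrarily from one iteration to the next, and no operator norm is needed.

**Theorem 4.2** *Assume (A1), (A2) and (1.3), with $\alpha_n>0$. Let iteration $n$ of Algorithm 3.1 use an arbitrary permutation of $1,\dots,N$ and a step $\tau_n>0$, where*
$$\alpha_n/\tau_n\to0,\qquad\tau_n^3/\alpha_n\to0.$$
*Then $x^n$ converges strongly to $P_Su$.*

*Proof* We keep the notation above, now with $D=I$. The assumptions imply $\tau_n\to0$. By induction along the sweep, all displacements $y-x^n$ have norm at most $K(\tau_n\rho_n+\alpha_nR_n)$. Each block is updated once, so
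$$z^{n+1}=z^n+\tau_nh^n+\alpha_n(u-x^n)+e^n,\qquad\|e^n\|\le K\tau_n(\tau_n\rho_n+\alpha_nR_n).$$
We have $\langle h^n,z^n\rangle\le-\rho_n^2$. Young's inequality bounds the terms $K\tau_n^2\rho_nR_n$ by $\tau_n\rho_n^2$ plus a constant times $\tau_n^3R_n^2$. Hence
$$\|z^{n+1}\|^2\le\|z^n\|^2-\tau_n\rho_n^2+2\alpha_n\langle u-x^n,z^n\rangle+K(\tau_n^3+\tau_n\alpha_n+\alpha_n^2)\big(1+\|z^n\|^2\big).$$
The last coefficient is $o(\alpha_n)$, and $\alpha_n=o(\tau_n)$. For each $\eta>0$, Lemma 2.2(3) therefore gives
$$\|z^{n+1}\|^2\le(1-\alpha_n/2)\|z^n\|^2+3\alpha_n\eta$$
for large $n$. Lemma 2.3 completes the proof. □

One admissible choice is $\alpha_n=1/(n+1)$ and $\tau_n=1/\sqrt{n+1}$.

## 5 Divergence for irreversible orders

We return to a fixed order and a constant step, and show that reversibility cannot be dropped from (S2).

**Theorem 5.1** *Let $\omega$ be irreversible, let $\tau>0$ and $\bar c>0$, and let $\alpha_n\in[0,1]$ tend to $0$. Then there is a problem (1.4) in separable Hilbert spaces, with Lipschitz convex functions $f_i$, $\max_i\|A_i\|^2\le\bar c$ and $0\in S$, that has the following property. For some $u=x^0$ and some choice of subgradients, the iterates of Algorithm 3.1 are unbounded.*

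*Proof* After decreasing $\bar c$, we may assume that $\tau\bar c<2$.

*Step 1. There are invertible $m\times m$ matrices $A_i$ with $\|A_i\|^2\le\bar c$ for which the form $\langle Mz,z'\rangle$ is not symmetric on $\ker A$.*

Let $X_i$ be symmetric positive definite $m\times m$ matrices with $\|X_i\|<\tau\bar c$. Put $A_i=(X_i/\tau)^{1/2}$ and $Z_i=I-X_i$, so that $\|Z_i\|<1$. Extend $\omega$ periodically to $\mathbb Z$. For $y\in\mathbb R^m$, define
$$r_s=\sum_{t\le s,\ \omega_t=1}Z_{\omega_s}\cdots Z_{\omega_{t+1}}X_1y,$$
where an empty product is $I$. This sequence has period $m$. With $y_1=y$ and $y_i=0$ for $i\ge2$, it satisfies
$$r_s-r_{s-1}=X_{\omega_s}(y_{\omega_s}-r_{s-1}).$$

Apply (3.2) to the vector $h$ with $h_i=A_i^*(y_i-r_0)$. Induction gives $Ad_s=r_s-r_0$. Hence $z(y):=Wh$ lies in $\ker A$, and
$$A_1z_1(y)=(m_1X_1-X_1\Psi X_1)y,\qquad\Psi=\sum_{\substack{1\le s\le m\\ \omega_s=1}}\ \sum_{\substack{t<s\\ \omega_t=1}}Z_{\omega_{s-1}}\cdots Z_{\omega_{t+1}}.$$
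Moreover, $\langle Mz(y),z(y')\rangle=\langle h,z(y')\rangle=\langle y,A_1z_1(y')\rangle$. If the claim of this step fails, then $\Psi$ is symmetric for every admissible choice of the $X_i$.

The function $\Psi$ is real analytic on the connected set of symmetric tuples with $\|Z_i\|<1$, and the admissible tuples form an open subset. So each homogeneous part of $\Psi$ is then symmetric for all symmetric $Z_i$. The part of degree $m-1$ is
$$\sum_wZ_{w_{m-1}}\cdots Z_{w_1},$$
where $w$ runs, with multiplicity, over the words such that $1w$ is a cyclic shift of $\omega$. Fix one such word $v$ and take
$$Z_i=\sum_{k:\,v_k=i}\big(e_ke_{k+1}^T+e_{k+1}e_k^T\big).$$
The $(m,1)$ entry of the homogeneous part counts the terms with $w=v$, and the $(1,m)$ entry counts those with $w=\bar v$. So $1\bar v$ is a cyclic shift of $\omega$. It is also a cyclic shift of $\bar\omega$, contrary to irreversibility.

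*Step 2. We build an expanding cycle of oblique projections.*

By (3.3), the symmetric part of the form is positive definite. By Step 1, there are $a,a'\in\ker A$ with
$$\langle Ma,a\rangle=\langle Ma',a'\rangle=1,\qquad\langle Ma,a'\rangle=-\langle Ma',a\rangle=\gamma>0.$$
Put $a^j=\cos(2\pi j/L)\,a+\sin(2\pi j/L)\,a'$. Then $\langle Ma^j,a^j\rangle=1$. Fix $L$ so large that
$$\langle Ma^{j-1},a^j\rangle=\cos(2\pi/L)+\gamma\sin(2\pi/L)>1.$$

Since $m\ge N$, we can choose $w_1,\dots,w_N\in\mathbb R^m$ whose only linear relation, up to a scalar, is $\sum_iw_i=0$. Let $o=(A_i^{-1}w_i)_i\in\ker A$.

Replace each space and each $A_i$ by the direct sum of $L+1$ copies, numbered $0,\dots,L$. Call the new block spaces $\widehat H_i$, and keep the symbols $A,G,W,M$. For $1\le j\le L$, let $v^j\in\ker A$ have the component $a^j$ in copy $0$, the component $\delta o$ in copy $j$, and zero elsewhere. Define
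$$\Pi_jx=\frac{\langle Mx,v^j\rangle}{\langle Mv^j,v^j\rangle}\,v^j.$$
By continuity, we can fix $\delta>0$ so small that
$$\Pi_L\cdots\Pi_1v^L=\lambda v^L\quad\text{with }\lambda>1. \tag{5.1}$$

Set $\sigma_1=-1$ and $\sigma_i=1$ for $i\ge2$, and let
$$F_{ij}=\operatorname{span}\{v_i^k\mid\sigma_ik\ge\sigma_ij\}\subseteq\widehat H_i.$$
Then $F_{ij}\subseteq F_{ik}$ whenever $\sigma_ik\le\sigma_ij$. We claim that
$$\ker A\cap(F_{1j}\times\cdots\times F_{Nj})=\mathbb Rv^j. \tag{5.2}$$
Let $x$ belong to the left side, and write $x_i=\sum_k\lambda_{ik}v_i^k$ with $\lambda_{ik}=0$ for $\sigma_ik<\sigma_ij$. Copy $k$ of the equation $Ax=0$ reads $\delta\sum_i\lambda_{ik}w_i=0$, so $\lambda_{ik}$ does not depend on $i$. For $k\ne j$ it vanishes when $i=1$ or when $i=2$. This proves (5.2).

*Step 3. We approximate each $\Pi_j$ by repeated sweeps.*

Let $P_{ik}$ be the orthogonal projection of $\widehat H_i$ onto $F_{ik}^\perp$. For small $\eta>0$ with $1/\eta$ an integer, put
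$$Q_i=\sum_{k=1}^L\eta^{2\sigma_ik}P_{ik},\qquad\theta_{ij}=\eta^{2L-2\sigma_ij},\qquad\nu=\eta^{-2L-1}.$$
Let $Q^{(j)}=\operatorname{diag}(\theta_{ij}Q_i)_i$. Then $\|Q^{(j)}\|\le L\eta^2$. We show that
$$\big(I-W(G+Q^{(j)})\big)^\nu\to\Pi_j\quad\text{as }\eta\to0. \tag{5.3}$$
Below, $K,\kappa,\kappa'$ are positive constants independent of $\eta$.

Write $Q^{(j)}=Q'+Q''$, where $Q'$ collects the terms with $\sigma_ik\le\sigma_ij$. Then $\|Q''\|\le L\eta^{2L+2}$. Put $B=G+Q'$ and $T=I-WB$. We have $Bv^j=0$ and
$$B\ge\eta^{2L}\big(G+\operatorname{diag}(P_{ij})_i\big).$$
By (5.2), $\ker B=\mathbb Rv^j$, and the positive eigenvalues of $B$ are at least $\kappa\eta^{2L}$. For small $\eta$, inequality (3.3) gives
$$\langle(M-\tfrac12B)d,d\rangle\ge\kappa\|d\|^2. \tag{5.4}$$

For $d=-WBx$ we have $\|Bx\|\le\|M\|\|d\|$, and therefore
$$\langle BTx,Tx\rangle=\langle Bx,x\rangle-2\langle(M-\tfrac12B)d,d\rangle\le(1-\kappa'\eta^{2L})\langle Bx,x\rangle.$$
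Since $Bv^j=0$, we also have $\Pi_jT=\Pi_j$. Hence
$$\|T^\nu x-\Pi_jx\|\le\|I-\Pi_j\|\operatorname{dist}(T^\nu x,\mathbb Rv^j)\le K\eta^{-L}e^{-\kappa'/(2\eta)}\|x\|.$$
Thus $T^\nu\to\Pi_j$.

It remains to restore $Q''$. For complex $|\zeta|>1$ we have $\operatorname{Re}\frac1{\zeta-1}\ge-\frac12$ and
$$\zeta I-T=(\zeta-1)W\Big(M+\frac B{\zeta-1}\Big).$$
By (5.4), the last factor has real part at least $\kappa I$ on the complexified space. So
$$\|(\zeta I-T)^{-1}\|\le\frac{\|M\|}{\kappa(|\zeta|-1)}.$$
Lemma 2.4 gives $\sup_n\|T^n\|\le K$, uniformly in $\eta$. Expanding the power, we obtain
$$\|(T-WQ'')^\nu-T^\nu\|\le K\big((1+K\|W\|\|Q''\|)^\nu-1\big)\to0,$$
because $\nu\|Q''\|\le L\eta$. This proves (5.3).

*Step 4. We realize these sweeps by subgradient projections.*

Let $H_i=\widehat H_i\times\ell^2$, let $A_i$ vanish on the $\ell^2$ factor, and let $b=0$. With $\Lambda>0$ to be chosen, define
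$$f_i(x,e)=\phi_i(x)+\Lambda\|e^+\|,\qquad\phi_i(x)=\langle Q_ix,x\rangle^{1/2},$$
where $e^+$ is the coordinatewise positive part. These functions are convex and Lipschitz, and $0\in S$.

Suppose that $e\le0$ has finite support, that $\theta\ge\Lambda^{-2}$, and that $\theta\|Q_i\|\le1$. If $\phi_i(x)>0$, choose a unit coordinate vector $\mathbf e$ outside the support of $e$, and put
$$t=\big(\theta^{-1}-\|Q_ix\|^2/\phi_i(x)^2\big)^{1/2}\in[0,\Lambda].$$
Then $(Q_ix/\phi_i(x),\,t\mathbf e)$ is a subgradient of $f_i$ at $(x,e)$, with squared norm $1/\theta$. The corresponding correction is
$$\big(\theta Q_ix,\ \theta\phi_i(x)t\,\mathbf e\big).$$
If $\phi_i(x)=0$, the correction is zero, and so is $\theta Q_ix$.

We take the $\ell^2$ components of $u=x^0$ to be zero. Then those of all iterates remain nonpositive and finitely supported. So in each iteration and each block we may prescribe the *gain* $\theta$ within the stated range.

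The finite-dimensional part of the iterate now follows an affine map, whose coefficients are continuous in $\alpha_n$ and the gains. For small $\eta$, the gains $m_i\theta_{ij}$ satisfy $m_i\theta_{ij}\|Q_i\|\le1$. For these gains and $\alpha_n=0$, the map is $I-W(G+Q^{(j)})$.

Let $v=v^L/\|v^L\|$. By (5.1), some power $(\Pi_L\cdots\Pi_1)^k$ has the form $y\mapsto\ell(y)v$, with $\ell$ linear and $\ell(v)\ge4$. Put $\epsilon=1/(3+\|\ell\|)$ and $u=x^0=(v,0)$. A *period* consists of $k$ rounds. In each round, for $j=1,\dots,L$ in turn, we perform $\nu$ iterations with the gains $m_i\theta_{ij}$. By (5.3) and $\alpha_n\to0$, we can choose first $\eta$ and then $n_0$ so that every period starting at a time $n\ge n_0$ maps the finite-dimensional part $y$ to a point $y'$ with
$$\|y'-\ell(y)v\|\le\epsilon(1+\|y\|).$$

Consider the set
$$\mathcal K=\{y\mid\|y\|\ge\tfrac12,\ \ell(y)\ge3\|y\|\}.$$
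For $y\in\mathcal K$, the error above is at most $\epsilon\,\ell(y)$. Hence
$$\|y'\|\ge(1-\epsilon)\ell(y)\ge2\|y\|,\qquad\ell(y')\ge(4-\epsilon\|\ell\|)\ell(y)=3(1+\epsilon)\ell(y)\ge3\|y'\|.$$
So each period maps $\mathcal K$ into itself and at least doubles the norm.

The set $\mathcal K$ contains a neighborhood of $v$. With zero gains, the affine maps fix $v$ for every $\alpha_n$, because $Av=0$. We therefore use a positive gain for $n<n_0$ that is so small that the iterate at time $n_0$ lies in $\mathcal K$, and we repeat the period from then on. Finally, we choose $\Lambda$ so that $\Lambda^{-2}$ is below the finitely many gains used. The iterates are unbounded. □

The step bounds in Theorem 4.1 decrease with $c$, so the two theorems combine as follows.

**Corollary 5.2** *Let $\bar c>0$, and fix weights satisfying (1.3). For an order $\omega$, the following are equivalent.*

(1) *There is $\tau>0$ such that Algorithm 3.1 converges strongly to $P_Su$ for all problems satisfying (A1), (A2) and $c\le\bar c$, all $u$ and $x^0$, and all choices of subgradients.*

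(2) *The order $\omega$ is reversible.*

**Remark 5.3** The problem in Theorem 5.1 is infinite-dimensional, depends on $\tau$ and $\{\alpha_n\}$, and uses the freedom to choose subgradients. We make no divergence claim for exact projections or for a prescribed selection rule.

## 6 Examples

Table 1 evaluates the step bounds. The value $c=25$ is that of the test problem in [18]. The ratio of the bound in (S3) to $1/(1+c)$ has minimum $4(\sqrt2-1)\approx1.657$ and tends to $2$ as $c\to\infty$.

**Table 1** Upper endpoints of the step ranges, rounded to four decimals

| $c$ | Yu and Wang [18] | (S2) | (S3) | (S1), (S4) |
|---|---|---|---|---|
| 1 | 0.5000 | 0.8000 | 0.8453 | 1.0000 |
| 3 | 0.2500 | 0.4147 | 0.4147 | 0.5000 |
| 25 | 0.0385 | 0.0688 | 0.0688 | 0.0769 |

**Example 6.1** If some letter $j$ occurs only once in $\omega$, the bound $2/(1+c)$ in (S1) and (S4) cannot be increased. Take all spaces equal to $\mathbb R$, $A_j=\sqrt c$, $A_i=0$ for $i\ne j$, $f_i=|\cdot|$, $b=0$ and $u=0$. Then
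$$x_j^{n+1}=(1-\alpha_n)\big(1-\tau(1+c)\big)x_j^n.$$
If $\tau>2/(1+c)$, $x_j^0\ne0$ and all $\alpha_n<1$, this sequence is unbounded.

**Example 6.2** For the scheme (1.2), the bound in (S3) cannot be replaced by $2/(1+c)$. Take $H_1=H_2=\mathbb R\times\ell^2$, $b=0$, $u=0$ and
$$A_1(x,e)=\sqrt3\,x,\qquad A_2(y,e)=-\sqrt3\,y,\qquad f_i(x,e)=|x|+\Lambda\|e^+\|.$$
Thus $c=3$. Start with zero $\ell^2$ components. As in Step 4 above, each correction can have any gain $\theta\in[\Lambda^{-2},1]$.

For $\tau=1/2$ and $\alpha_n=0$, the interlaced real components $x_0,y_0,x_1,y_1,\dots$ satisfy
$$s_{k+1}=\tfrac32s_k-\tfrac12(1+\theta)s_{k-1}.$$
Let $P_\theta$ be the companion matrix of this recursion. The limiting gain pattern $1,1,1,1,0$ gives
$$P_0P_1^4=\begin{pmatrix}-39/32&1/16\\-11/16&-3/8\end{pmatrix}.$$
This matrix has trace $-51/32$ and determinant $1/2$. So one eigenvalue is less than $-1$, and the other lies in $(-1,0)$.

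Five iterations with the repeated pattern apply $(P_0P_1^4)^2$. Let $(\xi,\xi')$ be coordinates in its eigenbasis, with the expanding direction first. Every sufficiently close matrix preserves the cone $|\xi'|\le|\xi|$ and increases $|\xi|$ there by at least a fixed factor greater than $1$.

Now take $\tau$ slightly below $1/2$, replace the gain $0$ by $\Lambda^{-2}$ with $\Lambda$ large, and let $\alpha_n=1/(n+n_0)$ with $n_0$ large. The five-iteration maps are then linear and sufficiently close, so the iterates are unbounded from every nonzero starting point in the cone. With random reversal and the same problem, step and weights, Theorem 4.1 gives convergence in mean square.
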